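# Separating Latent Groups of Predictive Scores with a Single Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent predictors can be grouped without labeled data by a similarity that adds up 2×2 minors, called quartets, of their covariance matrix. The main guarantee of Afshar, Chen, Han, and Lin (2024), their Lemma 3, bounds this similarity from below within a latent group and from above across groups. The established argument classifies the quartets by group membership and counts the classes. This paper gives a proof that does neither. By bilinearity the whole sum is a single 2×2 determinant, and each bound follows from it in a few lines. The resulting constants are better than the original ones and are asymptotically sharp. The printed lemma leaves open three conventions, on signs, group sizes and the meaning of accuracy. These are made explicit, and counterexamples show that the statement is false if any one of them is dropped.

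## 1. Introduction

Predictors trained on similar data tend to make similar errors, so an unsupervised ensemble has to find the groups of dependent predictors before it can weight them. For conditionally independent predictors, the covariance matrix agrees with a rank-one matrix off its diagonal. This was exploited for binary outputs in (Parisi, Strino, Nadler, & Kluger, 2014) and for continuous scores in (Ionita-Laza, McCallum, Xu, & Buxbaum, 2016). Dependence therefore shows up in nonzero 2×2 minors. In (Jaffe, Fetaya, Nadler, Jiang, & Kluger, 2016), the absolute values of these minors were added up to form a similarity, and Lemma 4 of that work shows that it separates groups of binary classifiers. Lemma 3 of (Afshar et al., 2024) is the counterpart for continuous scores in the structured unsupervised ensemble learning (SUEL) model. For $M$ predictors in $K$ groups, with balanced classes, accuracies of magnitude at least $\delta$ and within-group conditional covariances of magnitude at least $\theta$, it asserts that

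$$s_{ij}>\frac14\theta\delta^2M^2\Big(1-\frac3K+\frac2{K^2}\Big)\ \text{ within a group},\qquad s_{ij}<\frac{M^2}{K}\Big(5-\frac6K\Big)\ \text{ across groups}. \tag{1}$$

Both works follow the same route. They assemble the covariance matrix from two rank-one matrices, determine which patterns of four group memberships make a quartet vanish, and then count and bound the remaining quartets. The counts are visible in Equation 1, whose factors are $(1-\frac1K)(1-\frac2K)$ and $1-(1-\frac2K)(1-\frac3K)$. This description rests on the main texts of the two papers; their deferred proofs were not available for comparison. Recent work still refers to Lemma 4 of Jaffe et al. for the separation (Alves, Almeida, & Pimentel, 2026), and we know of no other proof.

The proof given here adds the predictors first and takes one determinant afterwards. Its ingredients are old. Computing covariances of sums by bilinearity goes back at least to (Spearman, 1913). Detecting clusters through the covariance of two items given a composite score is the idea behind the DETECT index in psychometrics (Zhang & Stout, 1999). The point of this paper is that the quartet-based similarity is a linear statistic of that kind, and that this yields Equation 1 directly. The contributions are as follows:

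- Both bounds are derived from the definition of the model, with no classification or count of quartet types and no appeal to an earlier result.
- The factor $1-3/K+2/K^2$ is improved to $(1-1/K)^2$. The factor $5-6/K$ is improved to $1$, or to $\sqrt3$ for scores of arbitrary sign. The bounds are obtained for any class prior and any group sizes.
- The conventions under which Equation 1 is true are identified.

The last item matters because Equation 1 is false on a fully literal reading. We prove it when the groups have size $M/K$ and accuracy means the difference of the class means. For the lower bound, we also require either that the scores point in a common direction or that the quartets are summed in absolute value. All of these conventions, including both alternatives, are present in Lemma 4 of Jaffe et al.

Section 2 gives the model and the results. Section 3 presents the counterexamples and examines sharpness, and Section 4 concludes. Complete proofs are in the Supplemental materials at the end of this document.

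## 2. Materials and methods

*2.1 Problem setup*

Let $y\in\{0,1\}$ be the outcome, with $P(y=1)=\pi\in(0,1)$. Given $y$, the latent models $h_1,\dots,h_K$ are independent, with $h_g\sim N(\mu_g^y,\sigma_g^2)$. The $M\ge3$ predictors are divided into groups $C_1,\dots,C_K$, the largest of which has size $m$, and

$$f_i=b_ih_g+\varepsilon_i,\qquad i\in C_g .$$

The noises $\varepsilon_i$ are nondegenerate centered Gaussians, independent of one another and of $(y,h_1,\dots,h_K)$. Every predictor is standardized to variance 1, and $r_{ij}=\operatorname{cov}(f_i,f_j)$. Additive constants do not affect covariances and are omitted.

Put $z=(y-\pi)/\sqrt{\pi(1-\pi)}$, which has variance 1, and $\xi_g=h_g-\mu_g^y$. The variables $z,\xi_1,\dots,\xi_K,\varepsilon_1,\dots,\varepsilon_M$ are independent. With $p_g=\sqrt{\pi(1-\pi)}\,(\mu_g^1-\mu_g^0)$, the model reads

$$h_g=p_gz+\xi_g,\qquad f_i=a_iz+e_i,\qquad\text{where } a_i=b_ip_g,\quad e_i=b_i\xi_g+\varepsilon_i\quad(i\in C_g). \tag{2}$$

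Hence $r_{kl}=a_ka_l+c_{kl}$, where $c_{kl}=\operatorname{cov}(e_k,e_l)$ is the conditional covariance in either class. It equals $0$ across groups, $b_kb_l\sigma_g^2$ for distinct $k,l\in C_g$, and $1-a_k^2$ for $k=l$.

The accuracy of a predictor is $w_i=E[f_i\mid y=1]-E[f_i\mid y=0]$, so $w_i=2a_i$ when $\pi=0.5$. The predictors are called *oriented* if every $a_i$ is positive, that is, if each has its larger mean in class 1. The $b_i$ within a group then share a sign, so $0\le c_{kl}\le1$ for all $k,l$.

***Definition 1*** – *Let $U_{ijkl}=r_{ij}r_{kl}-r_{il}r_{kj}$. For $i\ne j$, the signed and the absolute quartet-based similarities are*

$$s_{ij}=\sum_{k,l\notin\{i,j\}}U_{ijkl},\qquad \bar s_{ij}=\sum_{k,l\notin\{i,j\}}|U_{ijkl}| .$$

The first is the similarity of Afshar et al., and the second is that of Jaffe et al.

*2.2 Property of the quartet-based similarity*

***Property 1*** – *Let $T=\sum_{k\ne i,j}f_k$ be the sum of the other predictors. Then*

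$$s_{ij}=r_{ij}\operatorname{var}(T)-\operatorname{cov}(f_i,T)\operatorname{cov}(f_j,T). \tag{3}$$

This is bilinearity: the sums of $r_{kl}$, $r_{il}$ and $r_{kj}$ over their free indices are $\operatorname{var}(T)$, $\operatorname{cov}(f_i,T)$ and $\operatorname{cov}(f_j,T)$.

Thus $s_{ij}/\operatorname{var}(T)$ is the covariance left between $f_i$ and $f_j$ after both are regressed on $T$. Equation 3 can be evaluated from $r_{ij}$, the row sums and the total sum of the covariance matrix. All the signed similarities therefore cost $O(M^2)$ operations, compared with $O(M^4)$ by direct summation.

*2.3 Determining the latent structure from a single determinant*

***Lemma 1*** – *Suppose that $a_k\ge\alpha>0$ for all $k$, and let $i\neq j$. If $f_i$ and $f_j$ are in the same group, then $s_{ij}>c_{ij}\alpha^2(M-m)^2$. If they are in different groups, then $s_{ij}<Mm$.*

**Lemma 1** is the core of the paper and is proved in Section S1. Within a group, Equation 3 is a multiple of a Gram determinant, which can be evaluated exactly. Across groups, the contribution of the outcome cancels, and what remains is at most the conditional variance of $T$.

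The next statement, proved in Section S2, is needed only for scores that are not oriented or for the absolute similarity.

***Lemma 2*** – *Suppose that $|a_k|\ge\alpha>0$ for all $k$, and let $i\neq j$. If $f_i$ and $f_j$ are in the same group, then $\bar s_{ij}>|c_{ij}|\alpha^2(M-m)^2$. If they are in different groups, then $|s_{ij}|\le\bar s_{ij}<\sqrt3\,Mm$.*

Taking $\alpha=\delta/2$ and $m=M/K$ gives the theorem of Afshar et al., which keeps its original number here.

***Lemma 3*** – *Let $\pi=0.5$ and let every group have size $M/K$. Suppose that $|w_k|\ge\delta>0$ for all $k$, and that $|c_{kl}|\ge\theta>0$ for distinct $k,l$ in a common group. If $f_i$ and $f_j$ are distinct predictors in the same group, then*

$$\bar s_{ij}>\frac14\theta\delta^2M^2\Big(1-\frac1K\Big)^2\ \ge\ \frac14\theta\delta^2M^2\Big(1-\frac3K+\frac2{K^2}\Big),$$

*and for oriented predictors the same bound holds for $s_{ij}$. If $f_i$ and $f_j$ are in different groups, then*

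$$s_{ij}\le\bar s_{ij}<\sqrt3\,\frac{M^2}{K}\ <\ \frac{M^2}{K}\Big(5-\frac6K\Big),$$

*and for oriented predictors $s_{ij}<M^2/K$.*

The substitution is checked in Section S3.

For oriented predictors, every within-group similarity therefore exceeds every cross-group similarity as soon as $\theta\delta^2(K-1)^2\ge4K$. Single-linkage clustering, stopped at $K$ clusters, then returns the true groups. For $K\ge3$ it suffices that $\delta^2\ge 4/(\theta(K-2))$, where Afshar et al. have 20 in place of 4. For the absolute similarity, $4\sqrt3<7$ suffices.

## 3. Case study

*3.1 Scenarios in which the literal statement fails*

The following scenarios are computed exactly. They start from $\pi=0.5$, $b_i=1$, $p_g=a>0$, $\sigma_g^2=c>0$ and noise variance $1-a^2-c>0$. Then $w_i=2a$, and we take $\theta=c$.

**Scenario 1 (signs).** Take equal groups and two predictors $f_i,f_j$ in one group, so that $s_{ij}>0$ by **Lemma 1**. Replacing $f_i$ by $-f_i$ preserves the model and the hypotheses of Equation 1, which involve only magnitudes. It reverses the sign of $s_{ij}$, while the lower bound in Equation 1 is nonnegative. That bound therefore needs a sign convention or absolute values.

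**Scenario 2 (group sizes).** Take $M=1000$ and $K=50$, with one group of size 951 and 49 singletons, and let $a^2=1/2$ and $c=1/4$. For two singletons, Equation 3 gives

$$\bar s_{ij}\ge s_{ij}=a^2\operatorname{var}\Big(\sum_{k\ne i,j}e_k\Big)\ge\frac{951^2}{8}>113{,}000,$$

whereas the upper bound in Equation 1 is $97{,}600$. For two members of the large group, Equation 4 of Section S1 gives $s_{ij}<500$, whereas the lower bound in Equation 1, with $\delta=2a$, is $117{,}600$. Both bounds therefore need a condition on the group sizes.

**Scenario 3 (accuracy).** Afshar et al. use the symbol $w_i$ both for the difference of the class means and for variance-normalized ensemble weights. The first meaning is the one that produces their factor $1/4$. The weight in their Property 2 is $2a_i/(1-a_i^2)$ at $\pi=0.5$, and the weight in their Property 1 is half of that. Take $K\ge3$ equal groups of size at least 2, with $a^2=0.99$ and $c=0.005$. Both weights exceed 90, and with $\delta=90$ the lower bound in Equation 1 is at least $2.25M^2$. However, each quartet is a difference of two numbers in $[0,1]$, so $s_{ij}\le\bar s_{ij}<M^2$.

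Normalized weights can still be used after a conversion. If $|2a_i/(1-a_i^2)|\ge\delta$, then solving the quadratic gives $|2a_i|\ge2\delta/(1+\sqrt{1+\delta^2})$. **Lemma 3** applies with this number in place of $\delta$.

*3.2 Sharpness*

In the same family with equal groups, Equation 4 gives $0<s_{ij}-ca^2(M-m)^2\le Mm$ within a group. With $\delta=2a$, the ratio of $s_{ij}$ to the lower bound of **Lemma 3** thus tends to 1 as $K\to\infty$.

For the upper bound, keep the groups equal and let $a$ and $c$ depend on the group. Let $a\to1$ in the two groups containing $f_i$ and $f_j$, and let $c\to1$ in the others. Equation 3 gives $s_{ij}\to(K-2)m^2=(1-2/K)M^2/K$. Hence neither leading constant can be improved for the signed similarity of oriented predictors.

## 4. Conclusion

The signed quartet-based similarity of two predictors is one determinant, formed from those two predictors and the sum of all the others. This identity replaces the classification and counting of quartets. It proves the separation theorem of the SUEL model with better constants, and it also covers unbalanced classes and unequal groups.

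Two limitations remain. First, like the original theorem, the results concern the population covariance matrix and do not address sampling error. Second, the constant $\sqrt3$ for the absolute similarity is not claimed to be sharp.

## Supplemental materials

*S1. Proof of Lemma 1*

**Same group.** Let $i,j\in C_g$ and write $h=h_g$. The noises $\varepsilon_i,\varepsilon_j$ are independent of each other and of $(h,T)$, so Equation 3 becomes

$$s_{ij}=b_ib_j\big[\operatorname{var}(h)\operatorname{var}(T)-\operatorname{cov}(h,T)^2\big].$$

The bracket is the Gram determinant of $h$ and $T$, so it is unchanged when a multiple of $h$ is subtracted from $T$. Subtract the terms $b_kh$ with $k\in C_g\setminus\{i,j\}$. What remains of $T$ is $Az+\nu$, where

$$A=\sum_{k\notin C_g}a_k,\qquad \nu=\sum_{k\notin C_g}e_k+\sum_{k\in C_g\setminus\{i,j\}}\varepsilon_k ,$$

and $\nu$ is independent of $(z,h)$. The bracket is therefore

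$$(p_g^2+\sigma_g^2)\big(A^2+\operatorname{var}(\nu)\big)-p_g^2A^2=\sigma_g^2A^2+\operatorname{var}(h)\operatorname{var}(\nu).$$

Multiplying by $b_ib_j$ gives

$$s_{ij}=c_{ij}A^2+r_{ij}\operatorname{var}(\nu). \tag{4}$$

Here $c_{ij}\ge0$ and $A\ge\alpha(M-m)$. The last term is positive, because $r_{ij}\ge a_ia_j>0$ and $\nu$ contains the noise of a third predictor. This proves the lower bound.

**Different groups.** Write $T=Bz+e$, with $B=\sum_{k\ne i,j}a_k$ and $e=\sum_{k\ne i,j}e_k$. Now $r_{ij}=a_ia_j$. Since every $c_{kl}\ge0$, we have $\operatorname{cov}(f_i,T)\ge a_iB>0$ and $\operatorname{cov}(f_j,T)\ge a_jB>0$. Equation 3 gives

$$s_{ij}\le a_ia_j\big(B^2+\operatorname{var}(e)\big)-a_ia_jB^2=a_ia_j\sum_{k,l\notin\{i,j\}}c_{kl}\le(M-2)m<Mm,$$

because $a_ia_j\le1$ and each row of $(c_{kl})$ has at most $m$ nonzero entries, none larger than 1. ∎

*S2. Proof of Lemma 2*

Changing the sign of a predictor preserves the model and every $|a_k|$, $|c_{kl}|$ and $|U_{ijkl}|$. The inequality $|s_{ij}|\le\bar s_{ij}$ always holds, so it is enough to bound $\bar s_{ij}$ for oriented predictors. The lower bound then follows from $\bar s_{ij}\ge s_{ij}$ and **Lemma 1**.

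For $i,j$ in different groups, substituting $r_{ij}=a_ia_j$ and $r_{uv}=a_ua_v+c_{uv}$ gives, for all $k$ and $l$,

$$U_{ijkl}=a_ia_jc_{kl}-c_{il}r_{kj}-a_ia_lc_{kj}.$$

By the Cauchy–Schwarz inequality $0\le c_{uv}\le\sqrt{1-a_u^2}$, so row $u$ of $(c_{uv})$ sums to at most $m\sqrt{1-a_u^2}\le m$. Summing absolute values over $k,l\notin\{i,j\}$ and using $0\le r_{kj},a_l\le1$, we obtain

$$\bar s_{ij}\le(M-2)\,m\Big(a_ia_j+\sqrt{1-a_i^2}+a_i\sqrt{1-a_j^2}\Big).$$

The squares of the three terms in parentheses add up to 1, so their sum is at most $\sqrt3$. ∎

*S3. Proof of Lemma 3*

At $\pi=0.5$ we have $|a_k|=|w_k|/2\ge\delta/2$. Apply **Lemma 1** and **Lemma 2** with $\alpha=\delta/2$ and $m=M/K$. The comparison with Equation 1 follows from

$$\Big(1-\frac1K\Big)^2\ge\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)=1-\frac3K+\frac2{K^2},$$

and from $\sqrt3<2\le5-6/K$, which holds whenever there are at least two groups. ∎
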